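# Nonuniqueness of optimal vaccination for small outbreaks in a Caputo-fractional SIR model with degenerate $p$-Laplacian diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zinihi, Sidi Ammi and Torres studied optimal vaccination in an SIR model with a Caputo derivative of order $\alpha\in(0,1)$ and $p$-Laplacian diffusion, and asked for sufficient optimality conditions. We consider initial densities within a factor two of constants, with the infected density sufficiently small. For $p=2$, the first-order condition is then sufficient and the optimal control is unique. We show that this fails for every $p>2$ and $\alpha\in(0,1)$, whatever the positive coefficients, horizon and vaccination weight. On any square there are smooth data, arbitrarily close in $C^1$ to a constant state, for which the cost is not convex, there are at least two optimal controls, and some control is stationary in Clarke's sense without being optimal. On thin annuli the construction gives a continuum of optimal controls.

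## 1. Introduction

Fractional derivatives describe systems whose evolution depends on their whole past. With nonlinear diffusion this has a marked effect: solutions of the time-fractional $p$-Laplace equation decay only like $t^{-\alpha/(p-1)}$ [16], because the initial datum keeps acting as a source.

In epidemiology, both memory and nonlinear diffusion have been added to the SIR model of Kermack and McKendrick [9]. Optimal vaccination with $p$-Laplacian diffusion was considered in [14]. Zinihi, Sidi Ammi and Torres [17] added a Caputo derivative, stated necessary optimality conditions, and computed controls on a square by a forward-backward sweep. At the end of their Section 6 they leave sufficient conditions as an open question, and suggest strict convexity of the cost as a possible route.

In the literature, sufficiency and uniqueness are usually obtained from smallness. Optimality systems of compartmental models have a unique solution on short time intervals [6, 7]. For semilinear elliptic problems, a stationary control with a small adjoint state is the unique global minimizer [1]. The closest counterexamples are those of Pighin [13], who chooses a special large target, and of Christof and Hafemeyer [4], who choose both a desired state and a desired control. Neither applies to [17], where the cost is fixed, and neither shows a failure of uniqueness for small data. Two questions arise:

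- (i) If the outbreak is small, is a control that satisfies the first-order condition optimal, and is the optimum unique?
- (ii) Does the answer depend on $p$?

For the class of data in Section 3, the answer to (i) is yes when $p=2$ (Theorem 5.4). It is no for every $p>2$, on squares and on thin annuli (Theorem 6.1 and Corollary 6.5). Both results hold for all $\alpha\in(0,1)$. The horizon and the vaccination weight are arbitrary, so shortening the first or raising the second does not remove the counterexamples.

The mechanism is as follows. We start from fine stripes of infection, which memory sustains until the final time. Where stripes of susceptibles are in phase with them, the incidence is increased. A vaccination rate that varies *along* the stripes creates a gradient in that direction. For $p>2$ this raises the diffusivity *across* the stripes and flattens them. If the infected density is $\iota$ and the variation is applied at distance $\tau$ from the final time, the ratio of benefit to cost is of order $\iota\tau^{\alpha-1}$. Since $\alpha<1$, this ratio can be made large however small $\iota$ is.

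Several tools are borrowed. We expand the cost exactly around a stationary pair, as in [1], and use separated solutions, as in [16]. The observation that a nonsymmetric minimizer cannot be unique is used in [13]. Stationarity of the best symmetric control is a form of the principle of symmetric criticality [12].

Sections 2 and 3 contain the tools and the model. Section 4 gives the existence results that we need. Section 5 treats sufficient conditions, Section 6 constructs the counterexamples, and Section 7 concludes.

## 2. Notations and preliminaries

Let $T>0$, $0<\alpha<1$, $p\ge2$, and let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. We write $\langle f\rangle$ for the mean over $\Omega$, $\langle f,h\rangle=\langle f\cdot h\rangle$, and $\|f\|^2=\langle f,f\rangle$. An integral without limits is over $t\in(0,T)$, and $*$ is convolution on $(0,t)$. Put
$$g_s(t)=\frac{t^{s-1}}{\Gamma(s)},\qquad \omega_s(t)=g_s(T-t),\qquad \omega=\omega_\alpha .$$
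Then $g_s*g_r=g_{s+r}$ and $\int\omega_sf=(g_s*f)(T)$. Gronwall's inequality is used in this form: if $f\ge0$ and $0\le y\le f+Cg_\alpha*y$, then $y\le f+C'g_\alpha*f$.

For $m\ge0$ let $k_m(t)=t^{\alpha-1}E_{\alpha,\alpha}(-mt^\alpha)$. Standard properties of Mittag-Leffler functions [8] give
$$0\le k_m\le k_0=g_\alpha,\qquad m\int k_m\le1,\qquad k_m\le Cm^{-\theta}g_{(1-\theta)\alpha}\quad(m>0,\ 0<\theta<1).\tag{2.1}$$

**Definition 2.1.** A continuous function $y$ on $[0,T]$, with values in a Hilbert space, has Caputo derivative $D^\alpha y=f$ if $y=y(0)+g_\alpha*f$ and $g_\alpha*\|f\|^2$ is bounded.

If $y$ is smooth, or if $y$ is real and $D^\alpha y$ is continuous on $[0,t]$ (see [15]), then
$$D^\alpha y(t)=(y(t)-y(0))g_{1-\alpha}(t)+\frac{\alpha}{\Gamma(1-\alpha)}\int_0^t\frac{y(t)-y(s)}{(t-s)^{1+\alpha}}\,ds,\tag{2.2}$$
where the integral is improper.

**Lemma 2.2** (cf. [3, 10, 16]). *Let $y$ have a Caputo derivative, and let $\Phi$ be convex with Lipschitz gradient and $\Phi(y(0))=0$. For $m\ge0$,*
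$$\Phi(y)\le k_m*\big(\langle\Phi'(y),D^\alpha y\rangle+m\Phi(y)\big)\quad\text{on }[0,T].$$
*The same holds, up to an additive constant in $\Phi$, for the norm and the scalar positive part, with $\Phi'(0)=0$.*

*Proof.* For smooth $y$, convexity and (2.2) give $D^\alpha\Phi(y)\le\langle\Phi'(y),D^\alpha y\rangle$, and $k_m*$ inverts $D^\alpha+m$. Approximating $D^\alpha y$ in $L^2$ by test functions gives the inequality almost everywhere, and both sides are continuous. For the last claim, use $\sqrt{\|y\|^2+h^2}$ or $\sqrt{(y^+)^2+h^2}$ and let $h\to0$. ∎

Let $\psi(X)=|X|^{p-2}X$ and $\Delta_py=\operatorname{div}\psi(\nabla y)$. The equation $D^\alpha y-\lambda\Delta_py=f$, with Neumann conditions, means that for almost every $t$ we have $y(t)\in W^{1,p}(\Omega)$ and
$$\langle D^\alpha y,w\rangle+\lambda\langle\psi(\nabla y),\nabla w\rangle=\langle f,w\rangle\qquad\text{for all }w\in W^{1,p}(\Omega).$$

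**Lemma 2.3** (See [2, 11]). *For $\lambda>0$, $y(0)\in W^{1,p}(\Omega)$ and $f\in L^\infty(0,T;L^2(\Omega))$, this equation has a unique solution. Its norm in $C^{\alpha/2}([0,T];L^2(\Omega))$ is bounded in terms of the norms of the data.*

For vectors $X,Y$ define
$$d(X,Y)=(|X|+|Y|)^{p-2}|Y|^2,$$
$$\mathcal R(X,Y)=\psi(X+Y)-\psi(X)-\psi'(X)Y,\qquad \mathcal E(X,Y)=X\cdot\mathcal R(X,Y).$$
Recall that $(\psi(X+Y)-\psi(X))\cdot Y\ge c\,d(X,Y)\ge c|Y|^p$. If $y$ and $y+e$ are solutions with right-hand sides $f$ and $f+F$, Lemma 2.2 therefore gives
$$\|e\|\le\|e(0)\|+g_\alpha*\|F\|,\qquad \|e\|^2+c\,g_\alpha*\langle d(\nabla y,\nabla e)\rangle\le\|e(0)\|^2+2g_\alpha*\langle F,e\rangle.\tag{2.3}$$

**Lemma 2.4.** *Let $p>2$.*

*(a) $|\mathcal R(X,Y)|\le C(|X|+|Y|)^{p-3}|Y|^2$ and $|\mathcal E(X,Y)|\le Cd(X,Y)$.*

*(b) For each $\varsigma>0$, $|\mathcal E(X,Y+Z)-\mathcal E(X,Y)|\le\varsigma\,d(X,Y)+C_\varsigma\,d(X,Z)$.*

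*(c) If $X\perp Y$, then $\mathcal E(X,Y)\ge0$. If also $|Y|\le|X|$, then $\mathcal E(X,Y)\ge c|X|^{p-2}|Y|^2$.*

*Proof.* Use Taylor's formula when $|Y|\le|X|/2$, and bound each term separately otherwise. This gives (a), and also $|\nabla_Y\mathcal E|\le C(|X|+|Y|)^{p-2}|Y|$. The left side of (b) is thus at most $C(|X|+|Y|+|Z|)^{p-2}(|Y|+|Z|)|Z|$. Distinguishing whether $|Z|$ is below or above a small multiple of $|Y|$ gives (b). For (c), note that $\mathcal E=|X|^2\big((|X|^2+|Y|^2)^{(p-2)/2}-|X|^{p-2}\big)$ when $X\perp Y$. ∎

The next lemma describes how the initial value acts as a source under strong damping.

**Lemma 2.5.** *Let $p>2$, $\gamma=\alpha/(p-1)$ and $\lambda>0$. Consider real solutions of*
$$D^\alpha y+\lambda\psi(y/h)=f_h,\qquad h\to0^+,$$
*where each $f_h$ is bounded and continuous on $[0,T)$, and $|y(0)|+\sup t^\alpha|f_h(t)|=O(1)$. Then $y=O(1)$ and $y=O(ht^{-\gamma})$.*

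*If moreover $y(0)=y_0$ is fixed and $f_h\to f\in C(0,T]$ uniformly away from $t=0$, then $\lambda\psi(y/h)\to f+y_0g_{1-\alpha}$ uniformly away from $t=0$.*

*Proof.* Lemma 2.2 gives $|y|\le|y(0)|+g_\alpha*|f_h|=O(1)$. For the other claims it suffices to prove upper bounds, since we may replace $y$ by $-y$.

Suppose that $s^\gamma y(s)$ attains a positive maximum over $[0,T']$, $T'<T$, at $t$. Then $y(s)\le(t/s)^\gamma y(t)$ for $s<t$, so the integral in (2.2) is at least $-Cy(t)t^{-\alpha}$. The equation gives $\psi(y(t)/h)=O(t^{-\alpha})$, that is, $t^\gamma y(t)=O(h)$.

Now let $t_*<T$ be bounded away from $0$, and let $t$ maximize $y(s)-\sqrt h\,(t_*-s)$ on $[t_*/2,t_*]$. Then $y(t)\ge y(t_*)$ and $t_*-t=O(\sqrt h)$. Also $y(t)-y(s)\ge-\sqrt h\,(t-s)$ on $[t_*/2,t]$. The part of the integral in (2.2) over $(0,t_*/2)$ is $O(h)$, and the rest is at least $-O(\sqrt h)$. Hence
$$\lambda\psi(y(t_*)/h)\le f_h(t)+y_0g_{1-\alpha}(t)+O(\sqrt h).$$
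This proves the claim, and $t_*=T$ follows by continuity. ∎

## 3. Mathematical model

Following [17], the state $\nu=(S,I,R)$ solves
$$\begin{cases}D^\alpha S=\lambda_1\Delta_pS+\beta(S+I+R)-\mu SI-\xi S-uS,\\ D^\alpha I=\lambda_2\Delta_pI+\mu SI-(\xi+\kappa)I,\\ D^\alpha R=\lambda_3\Delta_pR+\kappa I-\xi R+uS,\end{cases}\tag{3.1}$$
with Neumann conditions and $\nu(0)=\nu^0=(S_0,I_0,R_0)$. We denote the reaction terms by $\Psi(\nu,u)$. The problem is to minimize
$$\mathcal J(u)=\|I(T)\|^2+\int\|I\|^2+\eta\int\|u\|^2$$
over $U_{ad}=\{u\in L^\infty(\Omega\times(0,T)):0\le u\le1\}$. This is the cost of [17] divided by $|\Omega|$. We allow the values $0$ and $1$, as the projection formula of [17] does.

Fix arbitrary positive $\lambda_i,\beta,\mu,\xi,\kappa,\eta,T$, and fix $S_*>0$, $R_*\ge0$. For $\iota>0$, let $\mathcal D_\iota$ be the set of $\nu^0\in W^{1,p}(\Omega)^3$ with
$$S_*/2\le S_0\le2S_*,\qquad \iota/2\le I_0\le2\iota,\qquad0\le R_0\le2R_*.$$
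Positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed parameters, $\alpha$ and $p$. In particular they do not depend on $\iota$.

Differentiability of $\mathcal J$ is delicate for $p>2$, because the linearized diffusion degenerates. We therefore state the first-order condition with Clarke's derivative [5], taken within $U_{ad}$.

**Definition 3.1.** A control $u$ is *stationary* if, for all $w\in U_{ad}$,
$$\mathcal J^\circ(u;w):=\limsup_{s\downarrow0,\ u'\to u}\frac{\mathcal J(u'+s(w-u'))-\mathcal J(u')}{s}\ge0,$$
where $u'\in U_{ad}$ tends to $u$ in $L^\infty$.

Every optimal control is stationary.

## 4. Existence of a solution and of an optimal control

**Theorem 4.1.** *Let $\iota$ be small and $\nu^0\in\mathcal D_\iota$. For each $u\in U_{ad}$, system (3.1) has a unique bounded solution, and*
$$c\le S\le C,\qquad c\iota\le I\le C\iota,\qquad0\le R\le C.\tag{4.1}$$
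*Two such solutions satisfy*
$$\|\nu-\bar\nu\|\le C\big(\|\nu(0)-\bar\nu(0)\|+g_\alpha*\|u-\bar u\|\big).\tag{4.2}$$
*Moreover, $\mathcal J$ attains its minimum on each nonempty convex subset of $U_{ad}$ that is closed in $L^2$.*

*Proof.* In $\Psi$, truncate $I$ to $[0,1]$ and $S,R$ to $[0,N_0]$. Lemma 2.3, estimate (2.3) and Picard iteration give a solution of the truncated system. Lemma 2.2, applied to squared norms of positive parts, allows comparison with functions of $t$ alone.

Since $\Psi_i\ge0$ where $\nu_i\le0$, all components are nonnegative. The sum $\Sigma(t)$ of their suprema satisfies $\Sigma\le\Sigma(0)+Cg_\alpha*\Sigma$, with $C$ independent of $N_0$. Hence $\Sigma\le C$. Next, $\Psi_2\le CI$ gives $I\le C\iota$. The truncation is therefore inactive for large $N_0$ and small $\iota$.

Because $\Psi_1\ge-CS$ and $\Psi_2\ge-CI$, comparison with multiples of $E_\alpha(-Ct^\alpha)$ gives the lower bounds. Uniqueness and (4.2) follow from (2.3) and Gronwall's inequality.

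Let $u_j\rightharpoonup u$ be a minimizing sequence. Its states are equicontinuous in $L^2$ by Lemma 2.3. Testing each equation with its solution shows that they are bounded in $L^p(0,T;W^{1,p})$. A subsequence therefore converges in $C([0,T];L^2)$ to some $\nu$, and $\Psi(\nu_j,u_j)\to\Psi(\nu,u)$ weakly-star. By the second inequality in (2.3), $\nu$ is the solution with right-hand side $\Psi(\nu,u)$. Weak lower semicontinuity finishes the proof. ∎

By (4.2), $\mathcal J$ is Lipschitz for the norm $\int\omega\|u\|$.

## 5. Sufficient optimality conditions

Let $(\bar\nu,\bar u)$ solve (3.1) with $\bar\nu(0)\in\mathcal D_\iota$, and let $\bar{\mathcal J}$ be its cost. Put $\mathcal M=\operatorname{diag}(0,1,0)$ and
$$\mathcal N=\begin{pmatrix}\beta-\mu\bar I-\xi-\bar u&\beta-\mu\bar S&\beta\\ \mu\bar I&\mu\bar S-\xi-\kappa&0\\ \bar u&\kappa&-\xi\end{pmatrix}.$$
Let $P=\operatorname{diag}(P_1,P_2,P_3)$, where $P_i(t)=t^{\alpha-1}E_{\alpha,\alpha}(\lambda_it^\alpha\Delta)$ and $\Delta$ is the Neumann Laplacian. Since $E_{\alpha,\alpha}(-s)$ is completely monotone [8], $P_i(t)$ is a positive mixture of heat operators. It is thus self-adjoint and positivity preserving, and $P_i(t)1=g_\alpha(t)$. Define the adjoint state by
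$$\rho(t)=2P(T-t)\mathcal M\bar\nu(T)+\int_t^TP(s-t)\big(\mathcal N^\top\rho+2\mathcal M\bar\nu\big)(s)\,ds,\tag{5.1}$$
and set
$$\phi=\rho_1-\rho_3,\qquad\chi=\mu(\rho_2-\rho_1).$$
The terminal cost enters (5.1) through a term that is singular at $T$, whereas [17] prescribes a terminal value. Lemma 5.2 justifies (5.1) in the two cases where we use it.

**Lemma 5.1.** *Equation (5.1) has a solution with $|\chi|\le C\iota\omega$ and $|\phi|\le C\iota^2\omega_{2\alpha}$. There is $\tau_0>0$, independent of $\iota$, such that $\chi\ge c\iota\omega$ and $\phi\ge c\iota^2\omega_{2\alpha}$ on $[T-\tau_0,T)$.*

*Proof.* The integral operator in (5.1) turns a pointwise bound $\omega_s$ into a bound $C\omega_{s+\alpha}$. Iteration therefore converges and gives $|\rho|\le C\iota\omega$. In the equations for $\rho_1,\rho_3$, the only term not involving $\rho_1,\rho_3$ is $\mu\bar I\rho_2$, which occurs in the first. Hence $|\rho_1|+|\rho_3|\le C\iota^2\omega_{2\alpha}$. Inserting these bounds in (5.1) and using (4.1), we get
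$$\rho_2\ge c\iota\omega-C\iota\omega_{2\alpha},\qquad \phi\ge c\iota^2\omega_{2\alpha}-C\iota^2\omega_{3\alpha}.$$
The lower bounds near $T$ follow. ∎

For another solution $(\nu,u)$, write $y=\nu-\bar\nu$, $v=u-\bar u$ and $V(t)=\|v(t)\|$. For any $e=(e_1,e_2,e_3)$ put
$$\mathcal Q(e)=\int\langle2\eta\bar u-\phi S+\eta v,v\rangle+\int\langle\chi e_1,e_2\rangle+\int\|e_2\|^2+\|e_2(T)\|^2.$$

**Lemma 5.2.** *Assume that either*

*(L) $p=2$ and $\nu(0)=\bar\nu(0)$, or*

*(H) $p\ge2$, the pair $(\bar\nu,\bar u)$ is independent of $x$, and $\langle\nu(0)\rangle=\bar\nu(0)$.*

*Then $\mathcal J(u)=\bar{\mathcal J}+\mathcal Q(y)$.*

*Proof.* We have exactly
$$f:=\Psi(\nu,u)-\Psi(\bar\nu,\bar u)=\mathcal Ny+\mu y_1y_2(-1,1,0)+vS(-1,0,1).\tag{5.2}$$
In case (L), $y=P*f$. In case (H), $\langle y\rangle=g_\alpha*\langle f\rangle$ and $\rho$ is independent of $x$. In both cases, (5.1) and Fubini's theorem give
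$$2\langle\bar I(T),y_2(T)\rangle+2\int\langle\bar I,y_2\rangle=\int\langle\rho,f-\mathcal Ny\rangle=\int\langle\chi y_1,y_2\rangle-\int\langle\phi S,v\rangle.$$
Now expand the squares in $\mathcal J$. ∎

In case (L), Lemma 5.2 and (4.2) give, uniformly in $\bar u$,
$$\mathcal J(\bar u+s(w-\bar u))=\mathcal J(\bar u)+s\int\langle2\eta\bar u-\phi\bar S,w-\bar u\rangle+O(s^2).$$
The coefficient of $s$ is continuous in $\bar u$, being a uniform limit of continuous difference quotients. It therefore equals $\mathcal J^\circ(\bar u;w)$, and stationarity is equivalent to
$$\bar u=\min\Big\{1,\max\Big\{0,\frac{\phi\bar S}{2\eta}\Big\}\Big\}.\tag{5.3}$$
For constant data and any $p$, the same expansion shows that a minimizer among controls independent of $x$ satisfies (5.3).

Put $W=1+\iota^2\omega_{2\alpha}$ and $[v]^2=\int WV^2$.

**Lemma 5.3.** *Assume (5.3). Suppose that, for some number $r\ge0$,*
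$$\|e_1\|\le C(g_\alpha*V+r),\qquad\|e_2\|\le C(\iota\,g_{2\alpha}*V+r).$$
*If $\iota$ is small, then $\mathcal Q(e)\ge c[v]^2-Cr^2-C\int\|y_1-e_1\|^2$.*

*Proof.* In this proof $o(1)$ refers to $\iota\to0$. Let $\mathcal Z=\{t:\iota^2\omega_{2\alpha}(t)\ge C_0\}$, with $C_0$ large and fixed. For small $\iota$ we have $\mathcal Z\subset[T-\tau_0,T)$.

On $\mathcal Z$, both $\phi S$ and $\phi\bar S$ are at least $4\eta$. Hence $\bar u=1$, $-1\le v\le0$, and $(2\eta-\phi S)v\ge\frac12\phi Sv^2$. The first integrand of $\mathcal Q$ is thus at least $cWV^2$ there.

Off $\mathcal Z$, we have $W\le C$, and $(2\eta\bar u-\phi\bar S)v\ge0$ by (5.3). The same integrand is at least
$$\tfrac\eta2V^2-C\phi_0^2\|y_1\|^2,\qquad\phi_0=\min\{C_0,\iota^2\omega_{2\alpha}\}.$$
Now $\phi_0\to0$ in every $L^q$ with $q<\infty$, and $g_\alpha*$ maps $L^2$ into some $L^q$ with $q>2$. Hence $\int\phi_0^2(g_\alpha*V)^2\le o(1)[v]^2$.

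For the second term of $\mathcal Q$, the Cauchy–Schwarz inequality gives
$$\iota^2\int\omega(g_\alpha*V)^2\le C[v]^2,\qquad\iota^2\int\omega(g_{2\alpha}*V)^2\le C\iota^2\int\omega_{3\alpha}V^2\le o(1)[v]^2,$$
since $\iota^2\omega_{3\alpha}/W\to0$ uniformly. That term is therefore at most $o(1)[v]^2+Cr[v]+Cr^2$ in absolute value. The remaining terms are nonnegative. ∎

**Theorem 5.4.** *Let $\iota$ be sufficiently small.*

*(a) If $p=2$ and $\nu^0\in\mathcal D_\iota$, there is exactly one stationary control. It is characterized by (5.3) and is the unique optimal control.*

*(b) If $p\ge2$ and $\nu^0=(S_*,\iota,R_*)$, the optimal control is unique, is independent of $x$, and satisfies (5.3).*

*Proof.* In (a), let $\bar u$ be any stationary control. In (b), let it minimize among controls independent of $x$. Such controls exist by Theorem 4.1. For any $u$, (4.2) gives $\|y_1\|\le Cg_\alpha*V$. Since $\|f_2\|\le C(\iota\|y_1\|+\|y_2\|)$ in (5.2), we also have $\|y_2\|\le C\iota\,g_{2\alpha}*V$. Lemmas 5.2 and 5.3, with $e=y$ and $r=0$, yield $\mathcal J(u)\ge\mathcal J(\bar u)+c[u-\bar u]^2$. ∎

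## 6. Nonuniqueness of the optimal control

From now on $p>2$ and $\gamma=\alpha/(p-1)$. We treat two geometries together.

- **Square.** $\Omega=(0,L)^2$ with $L$ fixed, and $n$ is a power of $2$. A function is *symmetric* if it arises from a function on $(0,L/n)^2$ by successive even reflections. We put $x_\perp=x_2$. Constants may depend on $L$.
- **Annulus.** $\Omega=\{1<|x|<1+1/n\}$. A function is *symmetric* if it is radial, and $x_\perp$ is the polar angle.

Let $U_{sym}$ be the set of symmetric admissible controls. By uniqueness, symmetric data and controls produce symmetric states. On the square this uses the fact that a Neumann solution on a cell reflects to a solution on $\Omega$. Symmetric functions satisfy
$$n^p\|f-\langle f\rangle\|^p\le C\langle|\nabla f|^p\rangle.\tag{6.1}$$

Let $z$ minimize $\langle|\nabla f|^p\rangle/\|f\|^p$ among nonzero symmetric functions of mean zero that are independent of $x_\perp$. Normalize it by $\max|z|=1$. This is a one-dimensional problem whose minimum is $\asymp n^p$. The Sobolev inequality gives $\|z\|\asymp1$, and the Euler–Lagrange equation is
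$$-\Delta_pz=\Lambda z,\qquad\Lambda\asymp n^p,$$
with Neumann conditions. Integrating this equation shows that $z\in C^1$ and $|\nabla z|\le Cn$. Since $\langle|\nabla z|^p\rangle\asymp n^p$, we have $|\nabla z|\ge cn$ on a proportion at least $c$ of $\Omega$.

**Theorem 6.1.** *Let $0<\alpha<1$ and $p>2$. For every sufficiently small $\iota>0$ there are $s_0\in\mathbb R$ and $M_0,c_0>0$ with the following property, in either geometry. Suppose that $0<A\le\iota/2$ and $M:=A^{p-2}n^p\ge M_0$, and let*
$$\nu^0=\big(S_*+s_0\varepsilon z,\ \iota+Az,\ R_*\big),\qquad\varepsilon=(A/\Lambda)^{1/(p-1)}.\tag{6.2}$$
*Then $\nu^0\in\mathcal D_\iota$ and*
$$\min_{U_{sym}}\mathcal J-\min_{U_{ad}}\mathcal J\ \ge\ c_0\,\varepsilon^2(\varepsilon/A)^{1/(p-1)}.$$

The proof occupies Sections 6.1–6.3. It uses a large constant $K$, and numbers $\tau,\delta$ defined by
$$\iota=K\tau^{1-\alpha},\qquad\Lambda\delta^{p-1}=\tau^\alpha\varepsilon.$$
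We choose first $K$, then $\iota$ small, which makes $\tau$ small, and finally $M$ large. **The constants $c,C$ are independent of $K,\iota,A,n$. The symbols $O$ and $o$ refer to $M\to\infty$ and may depend on $K$ and $\iota$.**

Since $(\varepsilon/A)^{p-1}\asymp1/M$ and $(\delta/\varepsilon)^{p-1}=\tau^\alpha\varepsilon/A$, we have
$$\varepsilon=o(A),\qquad\delta=o(\varepsilon),\qquad\varepsilon^2\le\varepsilon^2/A=o(\delta).\tag{6.3}$$
The gap in Theorem 6.1 is a multiple of $\varepsilon\delta$.

### 6.1. The striped state

Let $(\bar\nu,\bar u)$ be the optimal pair of Theorem 5.4(b). Then $\bar u,\phi,\chi,\mathcal N$ depend only on $t$, and are continuous on $[0,T)$ by (5.1) and (5.3). Let $a=(a_1,a_2,a_3)$ solve
$$D^\alpha a_i+\lambda_i\Lambda\psi(a_i)=(\mathcal Na)_i,\qquad a(0)=(s_0\varepsilon,A,0).\tag{6.4}$$
Lemma 2.2 gives the a priori bound $|a|\le C|a(0)|$, so $a$ exists on $[0,T]$.

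**Lemma 6.2.** *There is a choice of $s_0$, independent of $A$ and $n$, such that for large $M$*
$$a_2=O(\varepsilon t^{-\gamma}),\qquad a_1=O\big(\min\{\varepsilon,\delta t^{-\gamma}\}\big)\quad\text{on }(0,T],$$
*and $c\delta\le a_1\le C\delta$, $c\varepsilon\le a_2\le C\varepsilon$ on $[T-3\tau,T]$.*

*Proof.* Dividing (6.4) by $A$ gives
$$D^\alpha(a_i/A)+\lambda_i\psi(a_i/\varepsilon)=(\mathcal Na)_i/A=O(1).$$
Lemma 2.5 with $h=\varepsilon/A$ shows that $a=O(\varepsilon t^{-\gamma})$. The right side therefore tends to zero away from $t=0$, and the same lemma gives
$$a_2/\varepsilon\to B:=(g_{1-\alpha}/\lambda_2)^{1/(p-1)}.$$
For $i=1,3$, dividing by $\varepsilon$ instead gives
$$D^\alpha(a_i/\varepsilon)+\lambda_i\tau^\alpha\psi(a_i/\delta)=(\mathcal Na)_i/\varepsilon=O(t^{-\gamma}).$$
Lemma 2.5 with $h=\delta/\varepsilon$ yields the stated bound for both $a_1$ and $a_3$. It then yields, uniformly on $[T/2,T]$,
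$$\lambda_1\tau^\alpha\psi(a_1/\delta)\to(H+s_0)g_{1-\alpha},\qquad H=(\beta-\mu\bar S)B/g_{1-\alpha}.$$
Since $|D^\alpha\bar S|\le C$, the function $H$ is $\alpha$-Hölder on $[T/2,T]$ with constant $C$. Choose $s_0=\tau^\alpha-\min_{[T-3\tau,T]}H$. Then $\tau^\alpha\le H+s_0\le C\tau^\alpha$ on $[T-3\tau,T]$. ∎

For large $M$ the datum (6.2) lies in $\mathcal D_\iota$. Lemma 6.2 also gives
$$a_1a_2=O(\varepsilon^2t^{-\gamma}),\qquad g_\alpha*|a_1a_2|=O(\varepsilon^2),\qquad\int a_1^2=o(\varepsilon\delta).\tag{6.5}$$
The second bound uses $\gamma<\alpha$. The third follows by dominated convergence, since $a_1^2/(\varepsilon\delta)$ is $O(t^{-\gamma})$ and tends to zero pointwise.

For any control $u=\bar u+v$, write its state as $\nu=\bar\nu+y$ with $y=az+e$. Then $e(0)=0$, and (5.2) and (6.4) give
$$D^\alpha e_i-\lambda_i\big(\Delta_p(a_iz+e_i)-\Delta_p(a_iz)\big)=F_i,\tag{6.6}$$
where $F=\mathcal Ne+\mu y_1y_2(-1,1,0)+vS(-1,0,1)$.

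We have $y_1y_2=e_1y_2+a_1ze_2+a_1a_2z^2$ and $|y_2|\le C\iota$. Therefore
$$\|F\|\le C(\|e\|+V+|a_1a_2|),\qquad\|F_2\|\le C(\iota\|e_1\|+\|e_2\|+|a_1a_2|).\tag{6.7}$$
By (2.3), (6.5) and Gronwall's inequality, uniformly in $u$,
$$\|e\|\le Cg_\alpha*V+O(\varepsilon^2),\qquad\|e_2\|\le C\iota\,g_{2\alpha}*V+O(\varepsilon^2).\tag{6.8}$$

Put $q_i=\langle z,e_i\rangle$. Case (H) of Lemma 5.2 becomes
$$\mathcal J(u)=\mathcal J_0+\mathcal Q(e)+\mathcal L,\tag{6.9}$$
where $\mathcal J_0=\bar{\mathcal J}+\|z\|^2\big(\int(\chi a_1a_2+a_2^2)+a_2(T)^2\big)$ does not depend on $u$, and
$$\mathcal L=\int\chi a_2q_1+\int(\chi a_1+2a_2)q_2+2a_2(T)q_2(T).$$

### 6.2. A lower bound for symmetric controls

**Lemma 6.3.** $\min_{U_{sym}}\mathcal J\ge\mathcal J_0-o(\varepsilon\delta)$.

*Proof.* Let $u\in U_{sym}$ and $\tilde e_i=e_i-\langle e_i\rangle$. Testing (6.6) with $\tilde e_i$ and using (6.1), we find a constant $c_1>0$ with
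$$\langle D^\alpha\tilde e_i,\tilde e_i\rangle\le\big(\|F_i\|-c_1\Lambda\|\tilde e_i\|^{p-1}\big)\|\tilde e_i\|.$$
Fix $\varsigma>0$ and put $m=c_1\Lambda(\varsigma\delta)^{p-2}=c_1\varsigma^{p-2}\tau^\alpha\varepsilon/\delta$. Then $ms-c_1\Lambda s^{p-1}\le m\varsigma\delta$ for all $s\ge0$. Since $\langle z\rangle=0$, Lemma 2.2 and (2.1) give
$$|q_i|\le\|\tilde e_i\|\le\varsigma\delta+k_m*\|F_i\|.$$

Take $\theta=1/(1+\alpha)$ and $\sigma=(1-\theta)\alpha$. Since $\alpha<1$, we have $2\theta>1$ and $2\theta\alpha<1$. By (2.1), (6.5), (6.7) and (6.8),
$$k_m*\|F\|\le Cm^{-\theta}g_\sigma*V+O(\varepsilon^2),\qquad k_m*\|F_2\|\le Cm^{-\theta}g_{\alpha+\sigma}*V+O(\varepsilon^2).$$
The coefficients in the two integrals of $\mathcal L$ are $O(\varepsilon t^{-\alpha}\omega)$. For the terminal term we use $(g_{\alpha+\sigma}*V)(T)=\int\omega\,(g_\sigma*V)$. Hence
$$|\mathcal L|\le O(\varepsilon)\Big(\varsigma\delta+\varepsilon^2+m^{-\theta}\int t^{-\alpha}\omega\,(g_\sigma*V)\Big),$$
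with an implied constant independent of $\varsigma$.

Treating $s\le T/4$ and $s>T/4$ separately, and using $\sigma<\alpha$, we have
$$\int_s^Tg_\sigma(t-s)\,t^{-\alpha}\omega(t)\,dt\le Cs^{-\theta\alpha}\omega_{\alpha+\sigma}(s).$$
Fubini's theorem and the Cauchy–Schwarz inequality then give
$$\int t^{-\alpha}\omega\,(g_\sigma*V)\le C\Big(\int t^{-2\theta\alpha}(T-t)^{2\sigma-1}\Big)^{1/2}\Big(\int\omega_{2\alpha}V^2\Big)^{1/2}=O([v]).$$

By Lemma 5.3, (6.5) and (6.8), $\mathcal Q(e)\ge c[v]^2-o(\varepsilon\delta)$. Young's inequality in (6.9) now yields
$$\mathcal J(u)-\mathcal J_0\ge-O(1)\big(\varsigma\varepsilon\delta+\varepsilon^2m^{-2\theta}\big)-o(\varepsilon\delta).$$
Since $2\theta>1$, we have $\varepsilon^2m^{-2\theta}=o(\varepsilon\delta)$. Let $M\to\infty$ and then $\varsigma\to0$. ∎

### 6.3. A better nonsymmetric control

**Lemma 6.4.** *If $K$ is large, $\iota$ is small and $M$ is large, there is $u\in U_{ad}$ with $\mathcal J(u)\le\mathcal J_0-c\tau^3\varepsilon\delta$.*

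*Proof.* **Step 1: the control.** Put $X_i=a_i\nabla z$ and $G=n\delta$, so that $G^p\asymp\tau^\alpha\varepsilon\delta\to0$. Choose a frequency $k$, in $(\pi/L)\mathbb N$ for the square and in $\mathbb N$ for the annulus, with $k^2G^{p-2}\asymp\tau^{-\alpha}$. Set
$$b=\tau G/k,\qquad\Xi=\tau^{1-2\alpha}b^2.$$
Then
$$b^2\asymp\tau^{2+\alpha}G^p,\qquad\Xi\asymp\tau^3\varepsilon\delta,\qquad b=o(1),\qquad\delta=o(b).\tag{6.10}$$

Fix a nonzero $\zeta\in C_c^\infty(1,2)$ and define
$$\Theta=b\,\zeta\Big(\frac{T-t}\tau\Big)\cos(kx_\perp),\qquad f_\Theta=D^\alpha\Theta-\lambda_1|X_1|^{p-2}\Delta\Theta,\qquad v=-\frac{f_\Theta}{\bar S}\,\mathbf 1_{\{t<T-\tau^2\}}.$$
These functions vanish for $t\le T-2\tau$, and $|f_\Theta|\le Cb\tau^{-\alpha}$. Moreover $\nabla\Theta\perp X_1$ and $|\nabla\Theta|\le C\tau G$. Since $|X_1|$ is independent of $x_\perp$, integration by parts in $x_\perp$ gives, with Neumann conditions,
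$$D^\alpha\Theta-\lambda_1\operatorname{div}\big(\psi'(X_1)\nabla\Theta\big)=f_\Theta.\tag{6.11}$$

On $[T-2\tau,T-\tau^2]$, Lemma 5.1 gives $0<\phi\le CK^2\max\{\tau,\tau^{2\alpha}\}$. For small $\iota$, the control $\bar u=\phi\bar S/(2\eta)$ stays there in a compact subset of $(0,1)$ that does not depend on $A,n$. Thus $u=\bar u+v$ is admissible for large $M$.

**Step 2: the term $\mathcal Q$.** By (6.8), $\|e\|=O(\varepsilon^2)$ on $[0,T-2\tau]$. Using (6.7), (6.8), $\varepsilon^2=o(b)$ and $\iota\tau^\alpha=K\tau$, we obtain on $[0,T]$
$$\|e\|+g_\alpha*\|F\|\le Cb,\qquad\|e_2\|+g_\alpha*\|F_2\|\le CK\tau b.\tag{6.12}$$
On $[T-3\tau,T]$ we also have $\|y_1\|+\|F_2\|\le Cb$.

The first integrand of $\mathcal Q$ equals $\eta V^2-\phi\langle y_1,v\rangle$, and its integral is at most $C\Xi$. The other terms are at most $CK^2\tau^2b^2+O(\varepsilon^4)$. For small $\iota$ we have $K^2\tau^2b^2\le\Xi$, so
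$$\mathcal Q(e)\le C\Xi.\tag{6.13}$$

**Step 3: equations for $q_1$ and $q_2$.** Test (6.6) with $z$. Since $\psi'(X_i)\nabla z=(p-1)|a_i|^{p-2}\psi(\nabla z)$, we get on $[T-3\tau,T]$, for $i=1,2$,
$$D^\alpha q_i+m_iq_i=\langle F_i,z\rangle-\lambda_i\mathcal E_i/a_i,$$
where $\mathcal E_i=\langle\mathcal E(X_i,\nabla e_i)\rangle$ and $m_i=(p-1)\lambda_i\Lambda a_i^{p-2}$. By Lemma 6.2,
$$m_1\asymp\tau^\alpha\varepsilon/\delta,\qquad m_2\asymp A/\varepsilon.$$

Let $0\le\vartheta\le1$ be a smooth function of $t$, independent of $A,n$, equal to $0$ before $T-3\tau$ and to $1$ after $T-2\tau$. Put $\hat q_i=\vartheta q_i$. By (2.2) and approximation,
$$D^\alpha\hat q_i(t)-\vartheta(t)D^\alpha q_i(t)=\frac\alpha{\Gamma(1-\alpha)}\int_0^t\frac{\vartheta(t)-\vartheta(s)}{(t-s)^{1+\alpha}}\,q_i(s)\,ds.$$
Only $s\le T-2\tau$ contributes, so this is $O(\varepsilon^2)$. Hence, on $[0,T]$,
$$D^\alpha\hat q_i+m_i\hat q_i=\vartheta\langle F_i,z\rangle-\lambda_i\vartheta\,\mathcal E_i/a_i+O(\varepsilon^2).\tag{6.14}$$
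Replacing $q_i$ by $\hat q_i$ changes $\mathcal L$ by $O(\varepsilon^3)=o(\Xi)$.

**Step 4: the terms with $q_2$.** By Lemma 2.4(a), (2.3) and (6.12),
$$g_\alpha*|\mathcal E_2|\le CK^2\tau^2b^2\le C\Xi.$$
Apply Lemma 2.2 to $|\hat q_2|$, with $m=\min_{[T-3\tau,T]}m_2$. By (6.14) and (2.1),
$$\varepsilon|\hat q_2|\le Cb\,\varepsilon^2/A+C\Xi+O(\varepsilon^3)\le C\Xi,$$
where the last step uses (6.3) and (6.10). The terms of $\mathcal L$ containing $\hat q_2$ are therefore at most $C\Xi$.

**Step 5: the sign of $\mathcal E_1$.** Put $\mathcal E_*=\langle\mathcal E(X_1,\nabla\Theta)\rangle$. For $t\ge T-2\tau$, on the set where $|\nabla z|\ge cn$, we have $|X_1|\ge cG\ge|\nabla\Theta|$ if $\tau$ is small. This set is invariant in $x_\perp$. Lemma 2.4(c) and (6.10) give
$$\mathcal E_*\ge0,\qquad\int\omega\,\mathcal E_*\ge cb^2,\qquad\int\omega\langle d(X_1,\nabla\Theta)\rangle\le Cb^2.\tag{6.15}$$

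We now show that $\mathcal E_1$ is close to $\mathcal E_*$. Let $h=e_1-\Theta$ and $Y=X_1+\nabla\Theta$. Subtract (6.11) from (6.6) and test with $h$. Lemma 2.2 at $t=T$ gives $\int\omega\langle D^\alpha h,h\rangle\ge0$, and so
$$c\int\omega\langle d(Y,\nabla h)\rangle\le\int\omega\|F_1-f_\Theta\|\,\|h\|+\lambda_1\int\omega\big\langle|\mathcal R(X_1,\nabla\Theta)|\,|\nabla h|\big\rangle.$$
We have $\|h\|\le Cb$ and
$$F_1-f_\Theta=(\mathcal Ne)_1-\mu y_1y_2-vy_1-f_\Theta\mathbf 1_{\{t\ge T-\tau^2\}}.$$
Consequently
$$\|F_1-f_\Theta\|\le Cb\,\mathbf 1_{\{t\ge T-2\tau\}}+Cb\tau^{-\alpha}\mathbf 1_{\{t\ge T-\tau^2\}}+O(\varepsilon^2t^{-\gamma}),$$
and the first term on the right is at most $C\tau^\alpha b^2$.

By orthogonality, $|Y|\asymp|X_1|+|\nabla\Theta|$. Lemma 2.4(a) and Young's inequality give
$$|\mathcal R(X_1,\nabla\Theta)|\,|\nabla h|\le\varsigma\,d(Y,\nabla h)+C_\varsigma|Y|^{p-4}|\nabla\Theta|^4.$$
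The product $|Y|^{p-4}|\nabla\Theta|^4$ is at most $C\tau^{\min\{p,4\}}G^p$, and it vanishes before $T-2\tau$. Absorbing the first term and using $|X_1|\le|Y|$, we obtain
$$\int\omega\langle d(X_1,\nabla h)\rangle\le C\big(\tau^\alpha+\tau^{\min\{p,4\}-2}\big)b^2.$$
By Lemma 2.4(b) and (6.15),
$$\int\omega|\mathcal E_1-\mathcal E_*|\le\varrho\,b^2,\tag{6.16}$$
where $\varrho$ depends only on $\tau$ and the fixed parameters, and $\varrho\to0$ as $\tau\to0$.

**Step 6: the gain.** Multiply (6.14), for $i=1$, by $\omega$ and integrate. We have $\int\omega D^\alpha\hat q_1=\hat q_1(T)$, and $|\hat q_1(T)|+\int\omega\|F_1\|\le Cb$ by (6.12). Since $a_1\asymp\delta$ on the support of $\vartheta$, estimates (6.15) and (6.16) give
$$\int\omega m_1\hat q_1\le Cb-(c-C\varrho)\,b^2/\delta.$$
Lemma 2.2 for the positive part, at $t=T$, together with $\mathcal E_*\ge0$, gives
$$\int\omega m_1\hat q_1^+\le Cb+C\varrho\,b^2/\delta.$$

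On $[T-3\tau,T)$, Lemmas 5.1 and 6.2 show that
$$\Pi:=\frac{\chi a_2}{\omega m_1}\asymp\iota\tau^{-\alpha}\delta=K\tau^{1-2\alpha}\delta.$$
Pointwise, $\Pi\hat q_1\le(\inf\Pi)\hat q_1+(\sup\Pi)\hat q_1^+$. Since $b=o(b^2/\delta)$ and $\varrho$ is small, it follows that
$$\int\chi a_2\hat q_1\le-cK\tau^{1-2\alpha}b^2=-cK\Xi.$$

Together with (6.9), (6.13) and Step 4, this yields $\mathcal J(u)\le\mathcal J_0+(C-cK)\Xi$. The constants do not depend on $K$, so we may choose $K\ge(C+1)/c$. The lemma follows from (6.10). ∎

*Proof of Theorem 6.1.* For large $M$, Lemmas 6.3 and 6.4 show that the two minima differ by at least $c\tau^3\varepsilon\delta$. It remains to substitute $\delta=\varepsilon(\tau^\alpha\varepsilon/A)^{1/(p-1)}$. ∎

### 6.4. Consequences for the optimality conditions

**Corollary 6.5.** *Under the assumptions of Theorem 6.1, the following hold.*

*(a) There are at least two optimal controls on the square, and a continuum of them on the annulus.*

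*(b) $\mathcal J$ is not convex on $U_{ad}$.*

*(c) Every minimizer $u^\sharp$ of $\mathcal J$ on $U_{sym}$ is stationary on $U_{ad}$ but is not optimal. If $\mathcal J$ is Gâteaux differentiable at $u^\sharp$, then also $\mathcal J'(u^\sharp)(w-u^\sharp)\ge0$ for all $w\in U_{ad}$.*

*On the square, for each sufficiently small $\iota$, statements (a)–(c) hold for suitable $C^\infty$ data arbitrarily close to $(S_*,\iota,R_*)$ in $C^1(\overline\Omega)$.*

*Proof.* We use only two facts: the data are symmetric, and no optimal control is symmetric.

On the square, for $2^j\le n$, let $U_j$ consist of the controls obtained by reflection from the cell $(0,2^{-j}L)^2$. These sets decrease from $U_0=U_{ad}$ to $U_{sym}$. On $U_j$, the functional $\mathcal J$ equals the normalized cost of the Neumann problem on that cell. If $2^j<n$, the reflections in the two midlines of the cell preserve the data. They thus generate a group of order four that acts on $U_j$, preserves $\mathcal J$, and has $U_{j+1}$ as its set of fixed points.

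(a) A unique optimal control that lies in $U_j$ is fixed by this group, and so lies in $U_{j+1}$. By induction it would be symmetric, a contradiction. On the annulus, the rotations that fix an optimal control form a proper closed subgroup of the circle, hence a finite one. Its orbit is a continuum of optimal controls.

(b) If $\mathcal J$ were convex, averaging an optimal control over these groups would give a symmetric optimal control.

(c) By (4.2), $w\mapsto\mathcal J^\circ(u;w)$ is Lipschitz for the norm $\int\omega\|\cdot\|$. It is also midpoint convex, hence convex, because
$$u'+s\Big(\frac{w_1+w_2}2-u'\Big)=u''+\frac s2(w_2-u''),\qquad u''=u'+\frac s{2-s}(w_1-u').$$
The same is true of $\mathcal J_j^\circ$, defined by restricting $u'$ and $w$ to $U_j$. If $w\in U_j$ has group average $\bar w\in U_{j+1}$, invariance and convexity give
$$\mathcal J_j^\circ(u^\sharp;w)\ge\mathcal J_j^\circ(u^\sharp;\bar w)\ge\mathcal J_{j+1}^\circ(u^\sharp;\bar w).$$
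At the last level this is nonnegative, since $u^\sharp$ minimizes on $U_{sym}$. Downward induction proves stationarity. On the annulus, a single average over all rotations suffices. A Gâteaux derivative is affine and Lipschitz in $w$ and has the same invariance, so the argument applies to it as well.

For the last statement, take $A=n^{-s}$ with $1<s<p/(p-2)$. As $n\to\infty$, we have $M\to\infty$, and the $C^1$ distance from (6.2) to the constant state is $O(nA)\to0$. Now extend the datum by reflection and mollify it with a radial kernel. The result is smooth, symmetric, lies in $\mathcal D_\iota$, and approximates (6.2) in $C^1$. By (4.2), the strict gap between the two minima persists. ∎

**Remark 6.6.** The inequality in (c) is the variational inequality from which [17] derives its projection formula. Theorem 6.1 also limits any iteration that maps $U_{sym}$ into itself, such as a sweep whose solvers respect the symmetry. Started from a spatially uniform control, all its iterates exceed the minimal cost by at least the stated gap.

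## 7. Conclusion

Among exponents $p\ge2$, the sufficiency and uniqueness result of Theorem 5.4(a) holds exactly when $p=2$. For $p>2$ and $0<\alpha<1$, the optimal control of a small constant outbreak is still unique. On a square, however, arbitrarily small $C^1$ perturbations of that outbreak have several optimal controls, a nonconvex cost, and a stationary control that is not optimal. No restriction on the horizon, the vaccination weight, or the $C^1$ size of the perturbation can therefore give the sufficient conditions sought in [17].

The gap in Theorem 6.1 tends to zero as the stripes become finer, so we do not claim that symmetric controls lose much in practice. The construction uses both $\alpha<1$ and the symmetry of the domain. We have not settled the case $\alpha=1$, or that of domains without symmetry.
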